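\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\usepackage[a4paper,margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\one}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}

\title{A Short Proof of the Stability Condition\\ for a Stochastic Ring Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Storm, Kager, Mandjes and Borst proved that their discrete-time roundabout
model, a ring network with Bernoulli arrivals and priority for circulating
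traffic, is positive recurrent if and only if every station has load less
than one. We give a short and elementary proof of this theorem. In place of
fluid limits, it applies \textit{Foster's criterion}, over a single time step,
to one \textit{explicit Lyapunov function}. The same function shows that the
stationary queue lengths of the stable model have a finite exponential moment.

\medskip
\noindent
{\sc Keywords.} Foster's criterion $\diamond$ Lyapunov functions $\diamond$
Ring networks $\diamond$ Roundabouts $\diamond$ Stability
\end{abstract}

\section{Introduction}
\label{sec: intro}

The subject of this paper is a queueing model for a single-lane roundabout,
which also describes slotted rings in communication networks. Vehicles wait at
on-ramps, enter when there is a gap in the circulating traffic, and leave after
a random distance whose distribution depends on their point of entry. The model
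goes back to~\cite{storm2020}. For the version considered here, Storm, Kager,
Mandjes and Borst \cite[Theorem~3.4]{skmb} showed that positive recurrence is
equivalent to a load below one at each station. Our contribution is a direct
proof of this equivalence, for all parameter values allowed in~\cite{skmb}.
Beyond basic facts about countable Markov chains, it uses only Foster's
criterion.

\bigskip

The difficult implication is that loads below one suffice. In~\cite{skmb} it is
obtained by recasting the model as a multiclass network, proving a fluid limit
theorem, showing that the fluid model drains, and returning to the Markov chain
through a drift criterion with a state-dependent time horizon. The draining
argument adapts that of Tassiulas and Georgiadis~\cite{tassiulas1996} for rings
with deterministic traffic constraints. Dai and Weiss
\cite[Section~6]{dai1996} treat the fluid model of a ring concisely with a
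piecewise linear Lyapunov function, but positive recurrence then rests on Dai's
fluid limit theorem~\cite{dai}. Bradley \cite[Chapter~4]{bradley} carries out
the fluid approach for rings in discrete time. He also gives a direct Lyapunov
argument \cite[Chapter~3]{bradley}, aimed at queue length bounds, for
sufficiently large symmetric rings with uniformly distributed destinations.

From \cite{tassiulas1996, dai1996, skmb} we take the central quantity, the
\textit{residual work}~$R_i$ of station~$i$, and its two basic properties. If
the load is below one, $R_i$ drifts downwards while station~$i$ is non-empty;
and when station~$i$ is empty, $R_i \leq R_{i-1}$. This suggests $\max_i R_i$
as a Lyapunov function. The obstacle for the Markov chain is that several
stations, including empty ones, may be tied for the maximum, and then the
maximum can increase in expectation. We use instead
\[
	V = \sum_{i} \exp\bigl( \theta\, (R_i + \delta n_i) \bigr),
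\]
where $n_i$ is the number of vehicles at station~$i$ and $\delta, \theta > 0$
are small. The key observation (Lemma~\ref{Lemma: gap}) is that on a ring, the
correction~$\delta n_i$ puts every empty station behind the leading one by an
amount proportional to the longest queue. When some queue is long, the empty
stations therefore make up a negligible fraction of~$V$, while every other term
of~$V$ contracts in expectation.

The general plan of modifying and smoothing a maximum of linear functions to
obtain a drift condition for a stochastic network is not new: see Down and
Meyn~\cite{down1997} and Bertsimas, Gamarnik and Tsitsiklis~\cite{bgt2001}, who
start from a solution to a linear program. Exponentiating a process with
negative drift is also standard~\cite{hajek1982}, as is the use of a sum of
exponentials as a smooth maximum. What we add is the particular function~$V$
and the estimate in Lemma~\ref{Lemma: gap}, which together reduce the
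verification of the drift condition to a few lines.

\bigskip

Section~\ref{sec: model} recalls the model. In Section~\ref{sec: condition} we
derive the properties of the residual work, state the theorem and prove
necessity. Sufficiency is proved in Section~\ref{sec: proof}. Other service
policies are the topic of Section~\ref{sec: related}, and
Section~\ref{sec: conclusions} contains some final comments.

\emph{Notation.} The non-negative integers are denoted by~$\Z_+$. For the
Markov chain~$X(\cdot)$ defined below, $\E_x$ is expectation given $X(0) = x$,
and $\Delta f := f(X(1)) - f(X(0))$ for a function~$f$ of the state. Station
indices lie in $\{1,\dots,L\}$ and are read modulo~$L$.

\section{Model description}
\label{sec: model}

There are $L \geq 1$ \emph{stations} on a ring. Station~$i$ consists of a cell,
which holds at most one vehicle, and an on-ramp queue of unlimited capacity.
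The \emph{type} of a vehicle is the index of the queue at which it arrived. A
state $x \in \cS := (\Z_+ \times \{0,\dots,L\})^L$ lists for each~$i$ the
length~$Q_i$ of queue~$i$ and the type~$C_i$ of the vehicle in cell~$i$, with
$C_i = 0$ for a vacant cell. We put
\[
	n_i(x) := Q_i + \one{C_i \neq 0}
	\qquad\text{and}\qquad
	\norm{x} := \max\nolimits_i n_i(x).
\]

The parameters are arrival probabilities $p_i \in [0,1)$ and departure
probabilities $q_{ij} \in [0,1]$, subject to $\prod_{\ell=1}^L (1-q_{\ell j})
< 1$ for every type~$j$. In each time step, all non-empty stations
simultaneously \emph{serve} one vehicle each, as follows.
\begin{itemize}
\item If cell~$i$ holds a vehicle, of type~$j$ say, then that vehicle is
	served. It leaves the system with probability~$q_{ij}$, and otherwise moves
	to cell~$i+1$.
\item If cell~$i$ is vacant and queue~$i$ is non-empty, then the first vehicle
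	in the queue is served. It moves to cell~$i+1$.
\end{itemize}
At the end of the step, each queue~$i$ receives a new vehicle with
probability~$p_i$. All these random choices are independent. The resulting
Markov chain~$X(\cdot)$ is the chain~$X^1(\cdot)$ of~\cite{skmb}.

The empty state~$\varnothing$ is accessible from every state. Indeed, if $m$
vehicles are present, then with positive probability each of them needs at most
$L+1$ further services and nothing arrives during $m(L+1)$ steps. The states
accessible from~$\varnothing$ therefore form a closed irreducible
class~$\cS_0$, which is aperiodic since the chain can stay at~$\varnothing$. As
in~\cite{skmb}, the model is called \emph{stable} if the chain is positive
recurrent on~$\cS_0$.

\section{Stability condition and main result}
\label{sec: condition}

Both directions of the theorem follow from one lemma on the residual work,
which we prove first. Its fluid counterpart can be found in
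\cite[Section~5.3]{skmb}.

\subsection{Load and residual work}
\label{sec: work}

The \emph{remaining route} of a vehicle at station~$k$ is the random sequence
$k, k+1, \dots, k+m$ of stations at which it still requires service. Its
distribution depends only on the vehicle's type and on the queue or cell it is
in. Its length has finite mean, because a circulating vehicle of type~$j$
survives each lap with probability $\prod_\ell (1-q_{\ell j}) < 1$. In
particular, the mean number of visits to cell~$i$ by a vehicle of type~$j$,
\[
	b_{ij} := \sum_{\substack{m \geq 1 \\ j+m \equiv i \ (\mathrm{mod}\ L)}}
		\ \prod_{\ell=j+1}^{j+m-1} (1-q_{\ell j}),
\]
is finite. Counting also the service that takes it out of its queue, a vehicle
that arrives at queue~$j$ requires on average $\one{i=j} + b_{ij}$ services at
station~$i$. The \emph{load} of station~$i$ is accordingly
\begin{equation}\label{Eqn: load}
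	\rho_i := \sum_{j=1}^L p_j \bigl( \one{i=j} + b_{ij} \bigr)
	= p_i + \sum_{j=1}^L b_{ij}\, p_j.
\end{equation}

For a vehicle~$v$, let $r_i(v)$ be the expected number of occurrences of
station~$i$ in its remaining route. As there are finitely many types and
locations, these numbers are bounded by a constant~$B$. The \emph{residual
work} of station~$i$ in state~$x$ is
\[
	R_i(x) := \sum_{v \text{ present in } x} r_i(v).
\]

\begin{lemma}\label{Lemma: work}
For every state $x \in \cS$ and every station~$i$,
\begin{enumerate}
\item[(a)] $\abs{\Delta R_i} \leq 2LB$ and
	$\E_x \Delta R_i = \rho_i - \one{n_i(x) > 0}$;
\item[(b)] $R_i(x) \leq R_{i-1}(x) + n_i(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In one step at most $L$ vehicles are served and at most $L$ arrive, and the
contributions of all other vehicles to~$R_i$ are unchanged. Hence
$\abs{\Delta R_i} \leq 2LB$. Serving a vehicle~$v$ at station~$k$ deletes the
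first term of its remaining route, so that $r_i(v) = \one{k=i} + \E_x r_i(v')$,
where $v'$ is the same vehicle one step later and $r_i(v') := 0$ if it has
left. The services thus lower~$R_i$ by $\one{n_i(x) > 0}$ in expectation.
By~\eqref{Eqn: load}, the arrivals raise it by~$\rho_i$ in expectation. This
proves~(a).

In a remaining route, every occurrence of~$i$ is either the first term or is
immediately preceded by an occurrence of~$i-1$. Therefore $r_i(v) \leq
r_{i-1}(v) + \one{v \text{ is at station } i}$, and summing over~$v$ gives~(b).
\end{proof}

\subsection{Condition for stability}
\label{sec: statement}

We can now state the theorem. Its condition is written in~\cite{skmb} as $p_i <
\pi_{i0}$, where $\pi_{i0} := 1 - \sum_j b_{ij}\, p_j$. By~\eqref{Eqn: load},
this is the same as $\rho_i < 1$.

\begin{theorem}[Main result; Storm, Kager, Mandjes and Borst~\cite{skmb}]
\label{Thm: main}
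The model of Section~\ref{sec: model} is stable if and only if
\[
	p_i < 1 - \sum_{j=1}^L b_{ij}\, p_j
	\qquad\text{for all } i \in \{1,\dots,L\}.
\]
\end{theorem}

Necessity follows by summing the identity in Lemma~\ref{Lemma: work}(a) over
one excursion from the empty state.

\begin{proposition}\label{Prop: necessity}
If the model is stable, then $\rho_i < 1$ for all~$i$.
\end{proposition}

\begin{proof}
Start the chain at~$\varnothing$ and let $\tau \geq 1$ be the time of its first
return, so that $\E_\varnothing \tau < \infty$. The increments of~$R_i$ up to
time~$\tau$ sum to zero, and their absolute values sum to at most $2LB\tau$. By
Fubini's theorem, the Markov property and Lemma~\ref{Lemma: work}(a),
\[
	0 = \sum_{t=0}^\infty \E_\varnothing \Bigl[ \one{t<\tau}
		\bigl( R_i(X(t+1)) - R_i(X(t)) \bigr) \Bigr]
	= \rho_i\, \E_\varnothing \tau
		- \E_\varnothing \sum_{t=0}^{\tau-1} \one{n_i(X(t)) > 0}.
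\]
The term $t=0$ of the last sum vanishes. Hence $\rho_i\, \E_\varnothing \tau
\leq \E_\varnothing \tau - 1$, and so $\rho_i < 1$.
\end{proof}

\begin{remark}
The same computation explains the notation~$\pi_{i0}$. If $R_i$ is modified to
count only services of type-$j$ vehicles from cell~$i$, its drift becomes
$b_{ij}\, p_j - \one{C_i = j}$. An excursion of the stable chain then spends
mean time $b_{ij}\, p_j\, \E_\varnothing \tau$ in $\{C_i = j\}$. This event
therefore has stationary probability $b_{ij}\, p_j$, and cell~$i$ is vacant
with stationary probability~$\pi_{i0}$, in agreement with
\cite[Proposition~3.1]{skmb}.
\end{remark}

\section{Proof of the main result}
\label{sec: proof}

It remains to prove sufficiency, so we assume throughout this section that
$\rho_i < 1$ for all~$i$. Define
\[
	\delta := \tfrac13 \bigl( 1 - \max\nolimits_i \rho_i \bigr)
		\in \bigl( 0, \tfrac13 \bigr]
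	\qquad\text{and}\qquad
	W_i := R_i + \delta n_i.
\]
We first compare the~$W_i$ with one another in a fixed state, and then compute
the drift of the sum of their exponentials.

\subsection{Empty stations}
\label{sec: gap}

The next lemma is where the ring topology enters, through
Lemma~\ref{Lemma: work}(b).

\begin{lemma}\label{Lemma: gap}
Let $c := \delta\, (1 + 1/\delta)^{-L}$. For every state $x \in \cS$ and every
station~$i$,
\[
	n_i(x) = 0
	\quad\text{implies}\quad
	W_i(x) \leq \max\nolimits_k W_k(x) - c \norm{x}.
\]
\end{lemma}

\begin{proof}
We omit $x$ from the notation and put $G_j := \max_k W_k - R_j$. Then $G_j \geq
W_j - R_j = \delta n_j \geq 0$, so Lemma~\ref{Lemma: work}(b) gives
\[
	G_{j-1} \leq G_j + n_j \leq (1 + 1/\delta)\, G_j
	\qquad\text{for all } j.
\]
Every station~$j$ is reached from~$i$ in fewer than $L$ backward steps. Hence
$\delta n_j \leq G_j \leq (1 + 1/\delta)^L\, G_i$ for all~$j$, that is, $G_i
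\geq c \norm{x}$. If $n_i = 0$, then $G_i = \max_k W_k - W_i$.
\end{proof}

\subsection{The drift inequality}
\label{sec: drift}

We use Foster's criterion~\cite{foster} in the form given in \cite[Chapter~5,
Theorem~1.1]{bremaud}: an irreducible Markov chain on a countable set is
positive recurrent if there are a real function $V \geq 0$, a finite set~$F$
and a constant $\gamma > 0$ such that $\E_x V(X(1)) < \infty$ for $x \in F$ and
$\E_x \Delta V \leq -\gamma$ for $x \notin F$.

\begin{proof}[Proof of sufficiency in Theorem~\ref{Thm: main}]
In one step a station receives at most two vehicles, one from the preceding
station and one from outside, and it sends one away if it is non-empty. Thus
$\abs{\Delta n_i} \leq 2$ always, and $\Delta n_i \leq 1$ if $n_i(x) > 0$. By
Lemma~\ref{Lemma: work}(a), we have $\abs{\Delta W_i} \leq D := 2LB + 1$ and
\[
	\E_x \Delta W_i \leq \rho_i - 1 + \delta \leq -2\delta
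	\qquad\text{if } n_i(x) > 0.
\]
Now set
\[
	\theta := \delta / D^2
	\qquad\text{and}\qquad
	V(x) := \sum_{i=1}^L e^{\theta W_i(x)} \geq 1.
\]
Note that $\abs{\theta \Delta W_i} \leq 1$, and that $e^y \leq 1 + y + y^2$ for
$\abs{y} \leq 1$. For a non-empty station~$i$ it follows that
\[
	\E_x e^{\theta \Delta W_i}
	\leq 1 - 2\theta\delta + \theta^2 D^2 = 1 - \theta\delta.
\]
For an empty station~$i$ we have $\E_x e^{\theta \Delta W_i} \leq 3$, while
$e^{\theta W_i(x)} \leq e^{-\theta c \norm{x}}\, V(x)$ by
Lemma~\ref{Lemma: gap}. Summing over all stations, we obtain for every $x \in
\cS$ that
\begin{equation}\label{Eqn: drift}
	\E_x V(X(1))
	= \sum_{i=1}^L e^{\theta W_i(x)}\, \E_x e^{\theta \Delta W_i}
	\leq \bigl( 1 - \theta\delta + 3L\, e^{-\theta c \norm{x}} \bigr)\, V(x).
\end{equation}
Let $\gamma := \theta\delta/2$. The set $F := \{ x \in \cS \colon 3L\,
e^{-\theta c \norm{x}} > \gamma \}$ is finite, and outside it \eqref{Eqn:
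drift} gives $\E_x \Delta V \leq -\gamma V(x) \leq -\gamma$. By Foster's
criterion, the chain is positive recurrent on~$\cS_0$.
\end{proof}

Together with Proposition~\ref{Prop: necessity}, this proves
Theorem~\ref{Thm: main}. Since the bound~\eqref{Eqn: drift} is multiplicative,
it also controls the tails of the queue lengths.

\begin{corollary}\label{Cor: moments}
Suppose that $\rho_i < 1$ for all~$i$, and let $\theta$ be as above. Then
$\sup_t \E_x e^{\theta \norm{X(t)}} < \infty$ for every $x \in \cS$, and the
stationary distribution~$\pi$ satisfies $\sum_y \pi(y)\, e^{\theta \norm{y}} <
\infty$.
\end{corollary}

\begin{proof}
With $K := 3L \max_{y \in F} V(y)$, inequality~\eqref{Eqn: drift} yields $\E_x
V(X(1)) \leq (1-\gamma) V(x) + K$ for all~$x$. By iteration, $\E_x V(X(t)) \leq
V(x) + K/\gamma$ for all~$t$. Since $W_i \geq R_i \geq n_i$, we have $V(y) \geq
e^{\theta \norm{y}}$, which proves the first claim. The second follows from
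Fatou's lemma, because the law of~$X(t)$ started at~$\varnothing$ converges
to~$\pi$.
\end{proof}

\section{Related models}
\label{sec: related}

The authors of~\cite{skmb} expect, in their Section~7, that the theorem remains
true for other work-conserving policies. Results of this kind for rings are
known through fluid models~\cite{dai1996, bradley}. For policies that depend
only on the current state, the proof above applies as it stands.

To be precise, allow each cell to hold any number of vehicles. Let the state
list the vehicles at each station in the order in which they reached it (with a
fixed rule for ties), recording the type of each and whether it is in the queue
or in the cell. Let $n_i$ again be the number of vehicles at station~$i$. In
each step, every non-empty station serves exactly one of its vehicles, selected
by a fixed, possibly randomized, function of the current state. Arrivals and
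the movement of served vehicles are as in Section~\ref{sec: model}.

Theorem~\ref{Thm: main} and Corollary~\ref{Cor: moments} hold for every such
policy. The routes have the same distributions as before, the empty state is
accessible for the same reason, and the sets $\{x \colon \norm{x} \leq m\}$ are
still finite. The proofs of the two results use that a non-empty station serves
exactly one vehicle, but never which one.

\section{Concluding remarks}
\label{sec: conclusions}

We have derived the stability condition of~\cite{skmb} from the two properties
of the residual work in Lemma~\ref{Lemma: work}, working with the original
Markov chain throughout. One benefit is Corollary~\ref{Cor: moments}: for
general multiclass networks, a stable fluid limit model does not guarantee
exponential tails~\cite{gamarnik2010}. On the other hand, our constants are
crude. In particular, $c$ is exponentially small in~$L$, so the argument does
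not give queue length bounds that are uniform in the size of the ring, such as
those obtained for symmetric rings in \cite[Chapter~3]{bradley}.

\begin{thebibliography}{99}

\bibitem{bgt2001}
D.~Bertsimas, D.~Gamarnik, and J.~N. Tsitsiklis.
Performance of multiclass Markovian queueing networks via piecewise linear
Lyapunov functions.
\emph{Annals of Applied Probability}, 11(4):1384--1428, 2001.

\bibitem{bradley}
W.~F. Bradley.
\emph{Running in Circles: Packet Routing on Ring Networks}.
PhD thesis, Massachusetts Institute of Technology, 2002. arXiv:1402.2963.

\bibitem{bremaud}
P.~Br\'emaud.
\emph{Markov Chains: Gibbs Fields, Monte Carlo Simulation, and Queues}.
Springer, New York, 1999.

\bibitem{dai}
J.~G. Dai.
On positive Harris recurrence of multiclass queueing networks: a unified
approach via fluid limit models.
\emph{Annals of Applied Probability}, 5(1):49--77, 1995.

\bibitem{dai1996}
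J.~G. Dai and G.~Weiss.
Stability and instability of fluid models for reentrant lines.
\emph{Mathematics of Operations Research}, 21(1):115--134, 1996.

\bibitem{down1997}
D.~Down and S.~P. Meyn.
Piecewise linear test functions for stability and instability of queueing
networks.
\emph{Queueing Systems}, 27(3--4):205--226, 1997.

\bibitem{foster}
F.~G. Foster.
On the stochastic matrices associated with certain queuing processes.
\emph{Annals of Mathematical Statistics}, 24(3):355--360, 1953.

\bibitem{gamarnik2010}
D.~Gamarnik and S.~P. Meyn.
On exponential ergodicity of multiclass queueing networks.
\emph{Queueing Systems}, 65:109--133, 2010.

\bibitem{hajek1982}
B.~Hajek.
Hitting-time and occupation-time bounds implied by drift analysis with
applications.
\emph{Advances in Applied Probability}, 14(3):502--525, 1982.

\bibitem{storm2020}
P.~J. Storm, S.~Bhulai, W.~Kager, and M.~Mandjes.
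Roundabout model with on-ramp queues: exact results and scaling approximations.
\emph{Physical Review E}, 101:012311, 2020. arXiv:1906.02978.

\bibitem{skmb}
P.~J. Storm, W.~Kager, M.~Mandjes, and S.~Borst.
Stability of a stochastic ring network.
\emph{Performance Evaluation}, 162:102355, 2023. arXiv:2206.07006.

\bibitem{tassiulas1996}
L.~Tassiulas and L.~Georgiadis.
Any work-conserving policy stabilizes the ring with spatial re-use.
\emph{IEEE/ACM Transactions on Networking}, 4(2):205--208, 1996.

\end{thebibliography}

\end{document}
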